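# A Sampling Threshold for the Logarithmic Factor in Quantized Tensor Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tensor of order $K$, side length $n$ and CP rank $r$ has about $d=rnK$ parameters. The error bound of Wang, Wang and Xiong for recovering it from quantized entries contains a factor $\log K$ that this count does not explain. We show that the factor is necessary under full observation and disappears when enough data are lost. For bounded entries, bounded rank and $m$ measurements, the minimax mean squared error is of order
$$\frac dm\,\log\Big(2+\min\Big\{K,\frac{\log^2(m/d)}{K}\Big\}\Big),$$
uniformly in $n$, $K$ and $m$. As $K$ grows, the rate $d/m$ is therefore attainable exactly when $m\le d\,e^{O(\sqrt K)}$. We also determine the leading constant above this threshold, in terms of the Fisher information of the quantizer. Under full observation, the upper and lower bounds match up to a constant for all ranks up to $n^{K/2}$. No incoherence or conditioning of the factors is assumed.

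## I. Introduction

Ratings, images and sensor readings are often recorded with a few bits per entry, and many entries are never recorded. Low-rank tensors are a standard model for the underlying values. Every additional context variable adds a mode to the tensor, so it matters how the recovery error depends on the order $K$.

Wang, Wang and Xiong [1] study maximum likelihood recovery of a bounded rank-$r$ tensor from multi-level quantized entries. With all $n^K$ entries observed, they state a mean squared error of $O(r^2nK\log K/n^K)$. They give no error bound under data losses. The journal version [2] adds a lower bound showing that the power of $n$ is correct. For binary data, Wang and Li [3] prove an upper bound $O_K(r^{K-1}n/n^K)$ and, for $r\le n$, a lower bound of order $rn/n^K$. Ref. [4] treats ordinal data under a Tucker model, and [5] treats one-bit completion under a convex norm constraint. The lower bounds in these works do not decide whether $\log K$ is needed. The general covering bound for polynomial images in [6] does not decide it either, since it loses a logarithm of the ambient dimension $n^K$.

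The closest results concern rank-one tensors in Gaussian noise with every entry observed. Perry, Wein and Bandeira [7] show that the recovery threshold of a symmetric spike grows like $\sqrt{2\log K}$ for a spherical prior, but stays bounded for a Rademacher prior. Ref. [8] studies the related large-order behavior of the spectral norm of Gaussian tensors.

This paper shows that the entrywise bound in the model of [1] produces a transition between these two behaviors, governed by the number of measurements. We locate the transition and compute the leading constant of the minimax error above it. The main difficulty is that the terms of a CP decomposition can be arbitrarily large and cancel, so a bound on the tensor gives no bound on its terms. We prove that every bounded low-rank tensor is nevertheless close to a sum of low-degree perturbations of nearly flat rank-one tensors.

Section II specifies the model, and Section III states the results. Section IV describes the estimator behind the upper bounds. Section V lists what remains open. The proofs are in the Appendix.

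### A. Notation and preliminaries

Let $n,K\ge2$ and $N=n^K$. A tensor is a real function on $[n]^K$, with entries $X_{\mathbf i}$. Rank means real CP rank, and $\circ$ is the outer product. Inner products and norms $\|\cdot\|_q$ of vectors and tensors are taken with respect to the **uniform probability measure**. Thus $\|X\|_2=\|X\|_F/\sqrt N$. Scalar functions act entrywise.

A *unit product* is a tensor $U=u_1\circ\cdots\circ u_K$ with all $\|u_k\|_2=1$. It is *ternary* if each factor is a multiple of a vector in $\{0,\pm1\}^n$. We write $U^B$ for the product of the factors in $B\subseteq[K]$, and $\bar u=u/\|u\|_\infty$. Define
$$\operatorname{dist}(U,U')^2=\sum_k\sin^2(u_k,u_k'),\qquad s(U)=\sum_k(1-\|\bar u_k\|_2).$$
The sine equals the operator norm of the difference of the orthogonal projections onto the two lines. Hence dist satisfies the triangle inequality. Also, $|\langle U,U'\rangle|\le e^{-\operatorname{dist}(U,U')^2/2}$.

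If $x,y$ lie in the unit ball of a Euclidean space and $v$ is a unit vector orthogonal to both, then
$$\sin^2(v+x,v+y)=\frac{\|x-y\|^2+\|x\|^2\|y\|^2-\langle x,y\rangle^2}{(1+\|x\|^2)(1+\|y\|^2)}\ge\frac{\|x-y\|^2}{4}.\tag{1}$$

Nets are in $\|\cdot\|_2$ unless stated otherwise, and need not lie in the set they cover. KL and MI denote relative entropy and mutual information.

## II. Problem formulation

We use the measurement model of [1]. The unknown tensor belongs to
$$\mathcal S=\{X:\ \operatorname{rank}(X)\le r,\ \|X\|_\infty\le\alpha\}.$$
Independent noise with distribution function $\Phi$ is added to each entry. The result is quantized to $W\ge2$ levels with known boundaries $-\infty=\omega_0<\cdots<\omega_W=\infty$. Thus $Y_{\mathbf i}=l$ with probability $f_l(X_{\mathbf i})$, where
$$f_l(x)=\Phi(\omega_l-x)-\Phi(\omega_{l-1}-x).$$
We assume that $\Phi$ is twice continuously differentiable with $\Phi'>0$. This covers the probit and logistic models. The quantities $\alpha,\Phi,\omega_1,\dots,\omega_{W-1}$ are fixed, and the positive constants $c,C$ depend only on them.

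Each index belongs to the observed set $\Omega$ independently with probability $m/N$. Full observation is the case $m=N$. We study the minimax error
$$R=\inf_{\hat X}\sup_{X\in\mathcal S}\mathbb E\|\hat X-X\|_2^2,$$
where $\hat X$ ranges over all functions of $(\Omega,Y_\Omega)$.

The data take finitely many values, and estimates may be clipped to $[-\alpha,\alpha]$. By the minimax theorem, $R$ is therefore the supremum of the Bayes risks of finitely supported priors. The same holds for any subset of $\mathcal S$.

Throughout we assume $d\le m\le N$, where
$$d=rnK,\qquad L=\log(m/d),\qquad \Lambda=\min\{K,\ L^2/K\}.$$

## III. Limits of tensor recovery from quantized measurements

The leading constant depends on the Fisher information of one measurement. Define
$$J(x)=\sum_{l=1}^W\frac{f_l'(x)^2}{f_l(x)},\qquad J_*=\min_{|x|\le\alpha}J(x)>0,\qquad \Gamma_r=\max\Big\{\frac r{J(0)},\ \frac{r-1}{J_*}\Big\}.$$

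**Theorem 1.** If $r\le n^{K/2}$, then
$$R\ge c\,\frac dm\log(2+\Lambda).\tag{2}$$
Along any sequence of problems with $\Lambda\to\infty$ and $\log r=o(K\log n)$,
$$R\ge(1-o(1))\,\Gamma_r\,\frac{(n-1)K\log\Lambda}{m}.\tag{3}$$

**Theorem 2.** For every rank $r$,
$$R\le C\,\frac dm\log\big(2+\min\{K,\ r+\Lambda\}\big).\tag{4}$$

**Theorem 3.** Let $K\to\infty$ with $r\le K^{o(1)}$, $\log n\le K^{o(1)}$, and $\log m=K^{\beta+o(1)}$ for a fixed $\beta\in(0,1]$. Then
$$\frac{mR}{\Gamma_r\,(n-1)K\log K}\ \longrightarrow\ \max\{2\beta-1,\ 0\}.\tag{5}$$

The form of $\Lambda$ can be read from the construction behind Theorem 1. Take $r=1$ and factors with entries in $[1-a,1+a]$. The largest entry of their product can exceed its root mean square by about $e^{aK}$. A tensor that is hard to estimate has root mean square near $\sqrt{d/m}$, so the entrywise bound allows $a$ of order $\min\{1,L/K\}$. Two products decorrelate once their factors differ by about $K^{-1/2}$. Each parameter therefore has about $a\sqrt K\approx\sqrt\Lambda$ distinguishable values.

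*a) Full observation.* For $m=N$ and $r\le n^{K/2}$, the quantity $\log(2+\Lambda)$ is of order $\log K$. Theorems 1 and 2 give
$$R=\Theta\Big(\frac{rK\log K}{n^{K-1}}\Big).$$
So the root mean square bound $r\sqrt{K\log K/n^{K-1}}$ of [1] can be improved by the factor $\sqrt r$, and by no more than a constant beyond that. The lower bound exceeds that of [3] by a factor of order $K\log K$, and it covers ranks far above $n$.

The estimator of [1] attains this rate. As in [1], let $L_\alpha$ be the maximum of $|(\log f_l)'|$ and $\gamma_\alpha$ the minimum of $-(\log f_l)''$, over all $l$ and $|x|\le2\alpha$.

**Proposition 1.** Let $m=N$, $\gamma_\alpha>0$ and $0<\delta<1$. With probability at least $1-\delta$, every $\hat X\in\mathcal S$ whose likelihood is at least that of $X$ satisfies
$$\|\hat X-X\|_2\le C'\frac{L_\alpha}{\gamma_\alpha}\sqrt{\frac{d\log K+\log(2/\delta)}{N}},$$
where $C'$ is an absolute constant.

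This proposition follows from standard sign-pattern counting. The new parts of the paper are the lower bound, the dependence on $\Lambda$, and the leading constant.

*b) Data losses.* The bounds (2) and (4) match whenever $\min\{r,K\}\le(2+\Lambda)^{O(1)}$. In particular, they match for bounded rank and every $m$. In that case there are three regimes.

| Range of $L=\log(m/d)$ | Order of $mR/d$ |
|---|---|
| $L\le\sqrt K$ | $1$ |
| $\sqrt K\le L\le K$ | $\log(2L/\sqrt K)$ |
| $L\ge K$ | $\log K$ |

In the middle regime the error decays more slowly than $1/m$, by an iterated logarithm of $m$.

*c) Dependence on the quantizer.* Ref. [1] remarks that its bound is not monotone in $W$. The constant in (5) is monotone under refinement, because adding a boundary cannot decrease $J$. For the one-bit logistic model with scale $\sigma$ and $\omega_1=0$,
$$\Gamma_r=4\sigma^2\max\{r,\ (r-1)\cosh^2(\alpha/(2\sigma))\}.$$
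The exponential dependence on $\alpha/\sigma$ thus enters the leading term only from rank two onward. One rank-one term is spent on moving the entries to the least informative point of the quantizer.

## IV. Recovery by matching correlations

We use a minimum distance estimator in the spirit of Yatracos [9]. Suppose entries are observed with probability $m'/N$, where $m'\le m$. Let $g(x)=\sum_l lf_l(x)$ be the mean measurement. Its derivative $\sum_{l=1}^{W-1}\Phi'(\omega_l-x)$ lies between two positive constants on $[-\alpha,\alpha]$.

The estimator uses two finite sets $\mathcal N_2,\mathcal N_3$ of tensors with entries in $[-1,1]$. They are nets for the possible errors, constructed in Lemma 9. Put $t_q=\log(2N^2|\mathcal N_q|)$. The output is any $\tilde X\in\mathcal S$ such that
$$\Big|\frac1{m'}\sum_{\mathbf i\in\Omega}\psi_{\mathbf i}Y_{\mathbf i}-\langle\psi,g(\tilde X)\rangle\Big|\le2W\Big(\|\psi\|_2\sqrt{\frac{t_q}{m'}}+\frac{t_q}{m'}\Big)\tag{6}$$
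for both $q\in\{2,3\}$ and all $\psi=V|V|^{q-2}$ with $V\in\mathcal N_q$. If no such tensor exists, the output is $0$.

The tests with $q=2$ give Theorem 2. The tests with $q=3$ show that large entrywise errors contribute little. This is what permits a Fisher information calculation over all of $\mathcal S$ in Theorem 3.

## V. Conclusion and discussion

The factor $\log K$ in [1] belongs to the recovery problem itself. For bounded rank, a logarithmic loss begins at $m=d\,e^{\Theta(\sqrt K)}$, and Theorem 3 gives its size.

Three questions remain. For growing rank and sparse sampling, (2) and (4) can differ by a factor of order $\log\min\{r,K\}$. The upper bound in Theorem 3 needs $\log n\le K^{o(1)}$, although (2)–(4) do not. Finally, we make no claim that the estimators can be computed in polynomial time.

## Appendix

### A. Supporting lemma used in the proof of Theorem 1

**Lemma 1.** Let $K'\ge1$.

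(a) For $0<a\le1$ and $0<\eta\le1/2$, there are at least $\big(a^2K'/(69\log(1/\eta))\big)^{(n-1)K'/2}$ unit products of order $K'$ with $\|U\|_\infty\le e^{aK'}$ and pairwise $|\langle U,U'\rangle|\le\eta$.

(b) There are at least $e^{cnK'}$ unit products of order $K'$ with entries $\pm1$ and pairwise $|\langle U,U'\rangle|\le1/2$.

*Proof.* (a) Central sections of the unit cube have volume at least one [10]. So $Q=\{t\in[-a,a]^n:\sum_it_i=0\}$ has $(n-1)$-dimensional volume at least $(2a)^{n-1}$.

Put $q=(n-1)K'$ and $\varrho^2=8n\log(1/\eta)$. Take a maximal $\varrho$-separated subset of $Q^{K'}$ in the unnormalized Euclidean metric. A $q$-dimensional ball of radius $\varrho$ has volume at most $(2\pi e\varrho^2/q)^{q/2}$. Since $8\pi e<69$, the subset has the stated size.

Map $(t_1,\dots,t_{K'})$ to the unit product with factors $(1+t_k)/\|1+t_k\|_2$. The denominators are at least one, which gives the entrywise bound. By (1), distinct points have $\operatorname{dist}^2\ge\varrho^2/(4n)=2\log(1/\eta)$.

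(b) Fix a sign vector $u$ and draw a uniform sign vector $u'$. The probability that $|\langle u,u'\rangle|>1/2$ is less than one for every $n\ge2$, and at most $2e^{-n/8}$. It is therefore at most $e^{-cn}$. Two products can have correlation above $1/2$ in absolute value only if this event occurs in every mode. Greedy selection gives the claim. ∎

### B. Proof of Theorem 1

*Reduction to one block.* Let $k_0=\lceil\log_nr\rceil$ and $K'=K-k_0$. For $r\le n^{K/2}$ we have $K'\ge K/3$.

There are $r$ disjoint product sets $D_j\subseteq[n]^{k_0}$ with a common measure $\mu\ge1/(4r)$. This is trivial for $r=1$. Otherwise, put $b=\lceil r/n^{k_0-1}\rceil$, fix the first $k_0-1$ indices, and use $b$ disjoint groups of $\lfloor n/b\rfloor$ values of the last index.

We consider tensors
$$X=x_0+\lambda\sum_{j=1}^{r_0}1_{D_j}\circ U_j,\tag{7}$$
where $r_0=r$ if $x_0=0$, and $r_0=r-1$ otherwise. They have rank at most $r$. Under independent priors on the $U_j$, the Bayes risks of the blocks add. Hence $R$ is at least $r_0$ times the minimax risk of one block, provided that all these tensors satisfy the entrywise bound.

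Put $a=\frac14\min\{1,L/K\}$, so that $a^2K=\Lambda/16$. We take $M\ge2$ products from Lemma 1, discarding some if necessary so that $\log M\le nK\log(2+\Lambda)$. Set $\lambda^2=\kappa\log M/(m\mu)$ for a constant $\kappa$. Then
$$\lambda^2\|U\|_\infty^2\le4\kappa\,e^{-L/2}\log(2+L^2).\tag{8}$$
Let $P_U$ be the law of the data in one block, and let $P_0$ be the law when $U=0$.

*Proof of (2).* Take $x_0=0$. Use Lemma 1(a) with $\eta=1/2$ if $\Lambda$ exceeds a large constant, and Lemma 1(b) otherwise. In both cases $\log M\ge cnK\log(2+\Lambda)$. For small $\kappa$, (8) gives the entrywise bound, and
$$\mathrm{KL}(P_U\|P_0)\le Cm\mu\lambda^2\le\tfrac1{16}\log M.$$
The $M+1$ hypotheses, including zero, are $\lambda\sqrt\mu$-separated. Under these two conditions, Fano's inequality [11, Theorem 2.5] says that every estimator errs by at least half the separation with probability at least $1/5$ under some hypothesis. The risk of one block is thus at least $c\log M/m$. This proves (2).

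*Proof of (3).* We use a strong converse for list decoding. It is related to the all-or-nothing phenomenon for nearly orthogonal Gaussian signals [12].

Fix $|x_0|<\alpha$ and $\eta,\nu\in(0,1/2)$, and let $\kappa=2(1-\nu)/J(x_0)$. Now $K'=(1-o(1))K$, so Lemma 1(a) lets us take
$$\log M=(1+o(1))\tfrac12(n-1)K\log\Lambda.$$
Since $L\to\infty$, the right side of (8) tends to zero. The tensors (7) are therefore eventually in $\mathcal S$.

By Taylor expansion, $\log(dP_U/dP_0)$ has mean $(1-\nu+o(1))\log M$ and variance $O(\log M)$ under $P_U$, uniformly in $U$. Chebyshev's inequality gives
$$P_U\big(dP_U/dP_0>M^{1-\nu/2}\big)=o(1).$$

Write an estimate on the block as $x_0+\lambda V$. Regard $V$ and $U$ as functions on the block, with its uniform probability measure. Let $\mathcal L$ be the list of those $U$ with $\|V-U\|_2^2\le1-2\eta$. If the list is nonempty, then $V\ne0$, and each member has $\langle V,U\rangle\ge\sqrt{2\eta}\,\|V\|_2$. Thus
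$$2\eta|\mathcal L|^2\le\Big\|\sum_{U\in\mathcal L}U\Big\|_2^2\le|\mathcal L|+\eta|\mathcal L|^2,$$
so $|\mathcal L|\le1/\eta$. Changing measure to $P_0$ yields
$$\frac1M\sum_UP_U(U\in\mathcal L)\le o(1)+M^{-\nu/2}/\eta=o(1).$$

The risk of one block is therefore at least $(1-2\eta-o(1))\mu\lambda^2$. Multiply by $r_0$ and let $\eta,\nu\to0$. Finally, take $x_0=0$ or a point where $J$ is arbitrarily close to $J_*$. This proves (3). ∎

### C. Supporting lemmas used in the proofs of Theorems 2 and 3

Lemma 2 is a covering bound that does not depend on the ambient dimension. It uses sign-pattern counting, which was applied to low-rank matrices in [14].

**Lemma 2.** Consider a polynomial map of degree at most $D$ from $\mathbb R^q$ to a Euclidean space, where $D\ge1$. For $0<\delta\le1$, the part of the closure of its image inside the unit ball has a $\delta$-net of size at most $(CD/\delta)^{2q}$.

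*Proof.* By rescaling, it suffices to bound the size $M$ of a $\delta$-separated subset of the image in the unit ball. Append a coordinate $1$ to each point. Record the signs of $tq$ independent Gaussian linear forms, where $t=\lceil784eD/\delta^2\rceil$. By (1), two distinct points receive the same signs with probability at most $e^{-tq\delta/7}$.

Warren's theorem [13] states that $\ell\ge q$ real polynomials of degree at most $D$ in $q$ variables have at most $(4eD\ell/q)^q$ sign vectors without zeros. Put $Q=(4eDt)^q$. Counting ordered pairs with equal signs gives
$$M^2/Q\le M+M^2e^{-tq\delta/7}.$$
Since $e^{t\delta/7}\ge t^2\delta^2/98\ge8eDt$, we obtain $M\le2Q$. ∎

Lemma 3 is a discrete form of the moving-knife argument from fair division.

**Lemma 3.** Let $\theta>0$. If $b_1,\dots,b_q\in[0,1]^K$ each have coordinate sum at least $q(\theta+1)$, there are disjoint sets $B_j\subseteq[K]$ with $\sum_{k\in B_j}b_{jk}\ge\theta$.

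*Proof.* Scan the coordinates until some vector has accumulated $\theta$, and assign the scanned coordinates to that vector. Every other vector loses less than $\theta+1$. Repeat. ∎

In Lemmas 4–8 we write
$$Z=\sum_{j=1}^\rho c_jU_j,\qquad U_j=u_{j1}\circ\cdots\circ u_{jK},\qquad Z_I=\sum_{j\in I}c_jU_j.$$
The $U_j$ are unit products, called the *components* of $Z$. The coefficients $c_j$ are arbitrary. Lemma 4 limits the cancellation between separated groups of components.

**Lemma 4.** Let $I\subseteq[\rho]$.

(a) If $\operatorname{dist}(U_i,U_j)\ge2\rho^2$ for all $i\in I$ and $j\in I^c$, then $\|Z_{I^c}\|_2\le2\|Z\|_2$ and $\|Z_{I^c}\|_\infty\le(nK)^{\rho^2}\|Z\|_\infty$.

(b) If $s(U_j)\ge s(U_i)+2\rho^2$ for all $i\in I$ and $j\in I^c$, then $\|Z_{I^c}\|_\infty\le K^{\rho^2}\|Z\|_\infty$.

*Proof.* Assume both sets are nonempty. For each of the at most $\rho^2/4$ pairs $(i,j)$, we construct an operator $T_{ij}$ with $T_{ij}U_i=U_i$ and $T_{ij}U_j=0$. These operators will act on disjoint sets of modes, so they commute. Then
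$$E=\prod_{i\in I}\Big(1-\prod_{j\in I^c}T_{ij}\Big)\quad\text{satisfies}\quad EZ=Z_{I^c}.$$
If every $T_{ij}$ has norm at most $t$, where $t\ge1$, then $\|E\|\le(2t)^{\rho^2/4}$.

(a) For a set of modes $B$, put $z=\langle U_i^B,U_j^B\rangle$ and
$$T_{ij}v=\langle\phi,v\rangle U_i^B,\qquad\phi=\frac{U_i^B-zU_j^B}{1-z^2}.$$
Lemma 3 with $\theta=2\rho^2$ provides disjoint sets $B$ with $z^2\le e^{-2\rho^2}$. The $L^2$ operator distance from $T_{ij}$ to the orthogonal projection onto $U_i^B$ is then $|z|/\sqrt{1-z^2}\le\rho^{-2}$. A product of commuting orthogonal projections is an orthogonal projection. So each outer factor of $E$ has norm at most $(1+\rho^{-2})^{|I^c|}$, and $\|E\|\le e^{1/4}<2$.

For the sup norm, each pair has at least $\rho^2$ modes with $\sin^2(u_{ik},u_{jk})\ge1/K$. Give each pair its own such mode and use $B=\{k\}$. The operator norm of $T_{ij}$ in the sup norm is at most $\|u_{ik}\|_\infty\|\phi\|_2\le\sqrt{nK}$.

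(b) In the same way, give each pair its own mode with $\|\bar u_{ik}\|_2-\|\bar u_{jk}\|_2\ge1/K$. If $\|\bar u_{ik}-\lambda\bar u_{jk}\|_\infty=\tau$, then $|\lambda|\le1+\tau$, and so $\|\bar u_{ik}\|_2\le\|\bar u_{jk}\|_2+2\tau$. Hence $\tau\ge1/(2K)$ for every $\lambda$.

By Hahn–Banach, some functional $\phi$ of norm at most $2K$ on $\ell_\infty^n$ has $\phi(\bar u_{ik})=1$ and $\phi(\bar u_{jk})=0$. Take $T_{ij}v=\phi(v)\bar u_{ik}$. ∎

The next two lemmas use a common identity. Let $B_1,\dots,B_\rho$ be disjoint, and let $P_j$ act on the modes in $B_j$ with $P_jU_j=U_j$. Then $\prod_j(1-P_j)Z=0$, so
$$Z=\sum_jP_j\prod_{l<j}(1-P_l)Z.$$
Taking $P_j$ to be the orthogonal projection onto $U_j^{B_j}$ gives
$$Z=\sum_jU_j^{B_j}\circ F_j,\qquad\sum_j\|F_j\|_2^2=\|Z\|_2^2,\tag{9}$$
where $F_j$ is a tensor on the modes outside $B_j$. Alternatively, take $P_jv=v(\mathbf i_j)U_j^{B_j}/U_j^{B_j}(\mathbf i_j)$, where $\mathbf i_j$ maximizes $|U_j^{B_j}|$. This gives the entrywise bound
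$$|Z|\le2^\rho\|Z\|_\infty\sum_jw_j,\qquad w_j(\mathbf i)=\prod_{k\in B_j}|\bar u_{jk}(i_k)|.\tag{10}$$

Lemma 5 shows that only nearly flat components matter in a bounded tensor.

**Lemma 5.** If $\|Z\|_\infty\le1$ and $0<\tau\le1$, there is a set $I$ with $\|Z-Z_I\|_2\le\tau$ and $s(U_i)\le C\rho^3\log(K/\tau)$ for all $i\in I$.

*Proof.* Let $\theta=\log(\rho2^\rho K^{\rho^2}/\tau)$. Consider $\rho+1$ consecutive half-open intervals of length $2\rho^2$, starting at $\rho(\theta+1)$. One of them contains no value $s(U_j)$. Let $I$ consist of the indices whose values lie below that interval. They satisfy the stated bound on $s$.

Lemma 4(b) gives $\|Z_{I^c}\|_\infty\le K^{\rho^2}$. Lemma 3 gives disjoint sets $B_j$, $j\in I^c$, with $\|w_j\|_2\le e^{-\theta}$. Applying (10) to $Z_{I^c}$ gives $\|Z_{I^c}\|_2\le\tau$. ∎

Lemma 6 shows that large entries carry little mass unless some components are nearly ternary.

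**Lemma 6.** If $\|Z\|_\infty\le1$ and $0<\delta\le1$, there is a set $I$ such that
$$\|Z_I\|_2\le2\|Z\|_2,\qquad\|Z-Z_I\|_3^3\le\delta^2\|Z\|_2^2,$$
and every $U_i$ with $i\in I$ is within distance $C\rho^3\log(nK/\delta)$ of a ternary product.

*Proof.* Join two indices when their components are at distance less than $2\rho^2$. Each connected class $G$ has diameter at most $2\rho^3$, and Lemma 4(a) applies to any union of classes. Put
$$\theta=\log\big(4\rho^52^\rho(nK)^{\rho^2}/\delta^2\big),\qquad b_{jl}=\sum_k\big(1-\langle u_{lk}^2,|\bar u_{jk}|\rangle\big).$$

Suppose first that $b_{jl}\ge\rho^2(\theta+1)$ for all $j,l\in G$. Lemma 3 gives disjoint sets $B_{jl}$ with $\prod_{k\in B_{jl}}\langle u_{lk}^2,|\bar u_{jk}|\rangle\le e^{-\theta}$. Define $w_j$ using $B_j=\bigcup_lB_{jl}$. For fixed $j$, apply (9) to $Z_G$ with the sets $(B_{jl})_l$. Cauchy–Schwarz gives $\langle Z_G^2,w_j\rangle\le\rho e^{-\theta}\|Z_G\|_2^2$. By (10) and Lemma 4(a),
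$$\|Z_G\|_3^3\le2^\rho\rho^2e^{-\theta}\|Z_G\|_\infty\|Z_G\|_2^2\le\delta^2\|Z\|_2^2/\rho^3.$$

Suppose instead that $b_{jl}<\rho^2(\theta+1)$ for some $j,l\in G$. Round each entry of $\bar u_{jk}$ to a nearest element of $\{0,\pm1\}$, obtaining $t_k\ne0$. Entrywise, $|\bar u_{jk}-t_k|\le2|\bar u_{jk}|(1-|\bar u_{jk}|)$. Also, $\min_\pm\|u_{jk}\pm u_{lk}\|_2^2\le2\sin^2(u_{jk},u_{lk})$. Therefore
$$\sin^2(u_{jk},t_k)\le4\|u_{jk}(1-|\bar u_{jk}|)\|_2^2\le8\langle u_{lk}^2,1-|\bar u_{jk}|\rangle+16\sin^2(u_{jk},u_{lk}).$$
The sum over $k$ is at most $8\rho^2(\theta+1)+64\rho^6$. So all components in $G$ are within the stated distance of a ternary product.

Let $I$ be the union of the classes of the second kind. The triangle inequality over the other classes completes the proof. ∎

Lemma 7 counts the nearly flat products.

**Lemma 7.** Let $s\ge0$ and $A=1+\min\{s,K\}/\sqrt K$. There is a set of at most $(CA)^{(n-1)K}$ unit products such that every $U$ with $s(U)\le s$ is within distance $2$ of one of them.

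*Proof.* Fix an integer $l\ge0$. We first cover the vectors with $1+\sqrt K(1-\|\bar u\|_2)\le2^l$ by $(C2^l)^{n-1}$ lines, up to sine $2/\sqrt K$.

If $2^l\ge\sqrt K/2$, a net of the whole sphere suffices. Otherwise $\|\bar u\|_2\ge1/2$. Record the signs of $\bar u$ and the integers $\lfloor\sqrt K(1-|\bar u(i)|)\rfloor$. These determine $\bar u$ to entrywise accuracy $K^{-1/2}$. One integer is zero, and their sum is at most $n\sqrt K(1-\|\bar u\|_2^2)\le2n2^l$. The number of records is at most
$$n2^n\binom{n-1+2n2^l}{n-1}\le(C2^l)^{n-1}.$$

For a product $U$, take the least admissible $l_k$ in each mode. Then $\sum_k2^{l_k}\le2KA$. The indicator of this constraint is at most $\exp\big((n-1)(2K-\sum_k2^{l_k}/A)\big)$. Summing over all $(l_k)$, the number of products needed is at most
$$\Big(Ce^2\sum_{l\ge0}2^le^{-2^l/A}\Big)^{(n-1)K}.$$
The inner sum is at most $2\int_0^\infty e^{-x/A}dx=2A$. ∎

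Lemma 8 shows that no further factor $\log K$ arises once the components are known to bounded distance.

**Lemma 8.** Fix unit products $A_1,\dots,A_\rho$, called *anchors*, and let $\Delta\ge1$ and $0<\delta\le1$. The tensors $Z$ with $\|Z\|_2\le1$ and $\operatorname{dist}(U_j,A_j)\le\Delta$ for all $j$ have a $\delta$-net of log-size at most $C\rho nK\log(2\rho\Delta/\delta)$.

*Proof. Step 1: truncation.* Suppose that all components are within $\Delta'$ of one unit product $a_1\circ\cdots\circ a_K$. Let $Q_k$ and $P_{jk}$ be the orthogonal projections onto $a_k$ and $u_{jk}$ in mode $k$. Let $\Pi_D$ be the spectral projection of $H=\sum_k(1-Q_k)$ onto the eigenvalues at most $D$. We claim
$$\|Z-\Pi_DZ\|_2^2\le2\rho(1+\Delta'^2)\|Z\|_2^2/D.\tag{11}$$

Set $P_{\rho+1,k}=1$, $E_{0,1}=1$, and $E_{0,j}=0$ for $j>1$. For $j\in[\rho+1]$, define
$$E_{k,j}=P_{jk}E_{k-1,j}+(1-P_{j-1,k})E_{k-1,j-1},$$
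where the second term is absent for $j=1$. By induction on $k$, the operators $(E_{k,j})_j$ are mutually orthogonal projections on the first $k$ modes, they sum to the identity, and $E_{k,j}U_l=0$ for $l<j$. In particular, $E_{k,\rho+1}Z=0$.

The quantity $\sum_jj\|E_{k,j}Z\|_2^2$ therefore never exceeds $\rho\|Z\|_2^2$. At step $k$ it increases by
$$b_k=\sum_{j\le\rho}\|(1-P_{jk})E_{k-1,j}Z\|_2^2.$$
Hence $\sum_kb_k\le\rho\|Z\|_2^2$. Since $Q_k$ commutes with $E_{k-1,j}$,
$$\|(1-Q_k)Z\|_2^2=\sum_{j\le\rho}\|(1-Q_k)E_{k-1,j}Z\|_2^2\le2b_k+2\|Z\|_2^2\sum_{j\le\rho}\sin^2(u_{jk},a_k).$$
Summing over $k$ gives $\langle Z,HZ\rangle\le2\rho(1+\Delta'^2)\|Z\|_2^2$, which implies (11).

*Step 2: covering.* Join $i$ and $j$ when $\operatorname{dist}(A_i,A_j)<2\Delta+2\rho^2$. The connected classes $G$ depend only on the anchors. Lemma 4(a) gives $\|Z_G\|_2\le2$. All components in $G$ are within $\Delta'=\rho(2\Delta+2\rho^2)$ of one fixed anchor of that class. Define $\Pi_D$ from that anchor, with $D=\lceil32\rho^3(1+\Delta'^2)/\delta^2\rceil$. By (11), $\|Z_G-\Pi_DZ_G\|_2\le\delta/(2\rho)$.

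The tensor $\Pi_DZ_G$ has norm at most $2$. It lies in the closure of the image of
$$(c_j,v_{jk})\mapsto\sum_{j\in G}c_j\,\Pi_D\big[(a_1+v_{j1})\circ\cdots\circ(a_K+v_{jK})\big],\qquad v_{jk}\perp a_k.$$
The projection keeps only the terms with at most $D$ factors $v_{jk}$. So this map has degree at most $D+1$, in at most $|G|nK$ variables. Apply Lemma 2 to cover these tensors to accuracy $\delta/(2\rho)$, and add the nets of the classes. ∎

From now on, rescale the entries, noise and boundaries so that $\alpha=1/2$. Both $R$ and $\Gamma_r$ change by the same factor. For $0<\delta\le1$ and a sufficiently large $C$, put
$$h=\tfrac12(n-1)K\log(2+\Lambda),\qquad h_0=Cd\log\big(2r\log(nK)/\delta\big).$$
Let $\mathcal Z_\epsilon$ be the set of tensors with rank at most $2r$, $\|Z\|_\infty\le1$ and $\|Z\|_2\le\epsilon$.

**Lemma 9.** Let $\sqrt{d/m}\le\epsilon\le1$.

(a) $\mathcal Z_\epsilon$ has a $\delta\epsilon$-net of log-size at most $Cd\log\big((2+\min\{K,r+\Lambda\})/\delta\big)$.

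(b) $\mathcal Z_\epsilon$ has a net in $\|\cdot\|_3$ of radius $3(\delta\epsilon)^{2/3}$ and log-size at most $h_0$.

(c) For every $X_0\in\mathcal S$, the set $\{X\in\mathcal S:\|X-X_0\|_2\le\epsilon\}$ has a $\delta\epsilon$-net of log-size at most $rh+h_0$. Its subset where $\|X\|_3^3>4\delta^2\epsilon^2$ has one of log-size at most $(r-1)h+h_0$.

By clipping, the nets may be taken with entries in $[-1,1]$ in (a) and (b), and in $[-\frac12,\frac12]$ in (c).

*Proof.* (a) Apply Lemma 5 with $\tau=\delta\epsilon/2$. Then $\|Z_I\|_2\le2\epsilon$. Since $\log(1/\epsilon)\le L/2$, Lemma 7 provides an anchor for each retained component from a fixed set of log-size at most
$$h+CnK\log(2r/\delta).\tag{12}$$
Choose $I$ and the anchors, and use Lemma 8 to cover $Z_I$ to accuracy $\delta\epsilon/2$. The total log-size is at most $2rh+Cd\log(2r/\delta)$.

Alternatively, Lemma 2 applied directly to the CP parametrization gives $Cd\log(K/\delta)$. The smaller of the two bounds proves (a).

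(b) Apply Lemma 6, and then Lemma 8 with ternary anchors and $\Delta=Cr^3\log(nK/\delta)$. There are at most $3^{nK}$ ternary products. We obtain a set of log-size at most $h_0$ containing some $Z'$ with $\|Z_I-Z'\|_2\le\delta\epsilon$. Let $V$ be $Z'$ clipped to $[-1,1]$. Entrywise,
$$|Z-V|\le|Z-Z_I|+\min\{2,|Z_I-Z'|\}.$$
The cubed $L^3$ norms of the two terms are at most $\delta^2\epsilon^2$ and $2\delta^2\epsilon^2$.

(c) Fix an $r$-term decomposition of $X_0$, and argue as in (a) with $Z=X-X_0$. The components of $X_0$ serve as their own anchors. Only the $r$ components of $X$ incur the cost (12).

For the second claim, take $\Delta$ as in (b), with $\Delta\ge8r^2$. Suppose every component of $X$ is farther than $\Delta$ from all components of $X_0$ and from all ternary products. Lemma 4(a) then gives $\|X\|_2\le2\epsilon$. Lemma 6 applied to $X$ must return $I=\emptyset$, so $\|X\|_3^3\le4\delta^2\epsilon^2$.

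Thus, in the stated subset, one component of $X$ has an anchor within distance $\Delta$ among at most $3^{nK}+r$ choices. At most $r-1$ components incur the cost (12). Lemma 8 and the remaining choices contribute at most $h_0$. ∎

### D. Proofs of Theorem 2 and Proposition 1

**Lemma 10.** There is a constant $C_0\ge4$ with the following property. Let $m'\le m$ and $0<\delta\le1$, and put
$$\epsilon^2=C_0\frac d{m'}\log(2+\min\{K,r+\Lambda\}),\qquad\xi^3=C_0\Big(\delta^2\epsilon^2+\frac{h_0}{m'}\Big).$$
If $\epsilon\le1$, the nets in Section IV can be chosen so that, for every $X\in\mathcal S$, with probability at least $1-2N^{-2}$,
$$\|\tilde X-X\|_2\le\epsilon\quad\text{and}\quad\|\tilde X-X\|_3\le\xi.\tag{13}$$

*Proof.* The statistic in (6) has mean $\langle\psi,g(X)\rangle$ and variance at most $W^2\|\psi\|_2^2/m'$. Its independent centered summands are bounded by $W/m'$. By Bernstein's inequality and a union bound, $X$ itself passes all the tests with probability at least $1-2N^{-2}$. Work on this event.

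Let $Z=\tau(X-\tilde X)$ with $0\le\tau\le1$. Entrywise, $g(X)-g(\tilde X)=w(X-\tilde X)$ with $c\le w\le C$. Let $V\in\mathcal N_q$ and $\psi=V|V|^{q-2}$, so that $\|\psi\|_2^2\le\|V\|_q^q$. Hölder's inequality and (6) give
$$c\|V\|_q^q-C\|V\|_q^{q-1}\|Z-V\|_q\le\langle\psi,wZ\rangle\le4W\Big(\|V\|_q^{q/2}\sqrt{\frac{t_q}{m'}}+\frac{t_q}{m'}\Big).$$
Consequently, for a constant $C_1\ge1$ that does not depend on the nets,
$$\|Z\|_q\le C_1\big(\|Z-V\|_q+(t_q/m')^{1/q}\big).\tag{14}$$

Take $\mathcal N_2$ from Lemma 9(a), with radius $\epsilon/(2C_1)$. If $\|X-\tilde X\|_2>\epsilon$, choose $\tau$ so that $\|Z\|_2=\epsilon$. Then $Z\in\mathcal Z_\epsilon$, and (14) gives $\epsilon^2\le4C_1^2t_2/m'$. Since $\log(2N^2)\le3d$, this is false for large $C_0$.

Hence $X-\tilde X\in\mathcal Z_\epsilon$. Take $\mathcal N_3$ from Lemma 9(b), and apply (14) with $q=3$ and $\tau=1$. ∎

*Proof of Theorem 2.* Take $m'=m$ and $\delta=1$. If $\epsilon>1$, use $R\le1$. Otherwise Lemma 10 gives $R\le\epsilon^2+2N^{-2}$. ∎

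*Proof of Proposition 1.* As in [1], a second-order expansion of the log-likelihood gives
$$\|\hat X-X\|_F\le\frac2{\gamma_\alpha}\sup\Big\{\sum_{\mathbf i}S_{\mathbf i}Z_{\mathbf i}:\operatorname{rank}(Z)\le2r,\ \|Z\|_F\le1\Big\}.$$
The scores $S_{\mathbf i}=(\log f_{Y_{\mathbf i}})'(X_{\mathbf i})$ are independent, centered and bounded by $L_\alpha$. By Lemma 2, the index set has a $t$-net in Frobenius norm of log-size at most $4d\log(CK/t)$, with $C$ absolute. Dudley's entropy bound in its tail form [15, Theorem 8.1.6] bounds the supremum by an absolute multiple of $L_\alpha\sqrt{d\log K+\log(2/\delta)}$, with probability at least $1-\delta$. ∎

### E. Proof of Theorem 3

Lemma 11 converts mutual information into squared error.

**Lemma 11.** Let $x$ be a random variable in $[-\alpha,\alpha]$, and let $y$ have conditional law $f(x)=(f_l(x))_l$. For any fixed $x_0\in[-\alpha,\alpha]$,
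$$\operatorname{Var}(x)\le\frac2{J(x_0)}\mathrm{MI}(x;y)+C\,\mathbb E|x-x_0|^3.$$

*Proof.* Put $z=x-x_0$. We have
$$\mathrm{MI}(x;y)=\mathbb E\,\mathrm{KL}(f(x)\|f(x_0))-\mathrm{KL}(\mathbb Ef(x)\|f(x_0)).$$
All probabilities are bounded below, and $f(x)=f(x_0)+f'(x_0)z+O(z^2)$. By Taylor expansion, the two terms equal $\frac12J(x_0)\mathbb Ez^2$ and $\frac12J(x_0)(\mathbb Ez)^2$, each up to $O(\mathbb E|z|^3)$. ∎

*Proof of Theorem 3.* The hypotheses give $L=K^{\beta+o(1)}$, so $\log(2+\Lambda)/\log K\to\max\{2\beta-1,0\}$. The lower bound follows from (3) when $\beta>1/2$, and is trivial otherwise.

For the upper bound, fix $\nu,\delta\in(0,1)$ and a finitely supported prior on $\mathcal S$, with Bayes risk $R_\pi$. We bound mutual information by a covering number, following the idea of Yang and Barron [16].

*Step 1: leaving out one entry.* Assign each observed index independently to $\Omega_1$ with probability $\nu$, and otherwise to $\Omega_2$. Let $v_{\mathbf i}$ be the conditional variance of $X_{\mathbf i}$ given the observation status, assignment and measurement at every other index. Then $R_\pi\le N^{-1}\sum_{\mathbf i}\mathbb Ev_{\mathbf i}$. The event $\mathbf i\in\Omega_2$ is independent of $X$ and of those data. Therefore
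$$(1-\nu)mR_\pi\le\mathbb E\sum_{\mathbf i\in\Omega_2}v_{\mathbf i}.\tag{15}$$

*Step 2: localization.* Compute $\tilde X$ from $\Omega_1$ by Lemma 10 with $m'=\nu m$. The condition $\epsilon\le1$ holds for large $K$. Define a center $X^\circ$ and a net $\mathcal N$, using Lemma 9(c) with $X_0=\tilde X$:

- If $\|\tilde X\|_3\le2\xi$, let $X^\circ=0$ and take the net of log-size at most $rh+h_0$.
- Otherwise, let $X^\circ=\tilde X$ and take the net of log-size at most $(r-1)h+h_0$.

Take the net to be nonempty, and let $X'$ be its point nearest to $X$. In the second case, (13) implies $\|X\|_3^3>\xi^3\ge4\delta^2\epsilon^2$. So in both cases, on the event (13),
$$\|X-X'\|_2\le\delta\epsilon,\qquad\|X-X^\circ\|_3\le3\xi.\tag{16}$$
With $J^\circ=\min_{\mathbf i}J(X^\circ_{\mathbf i})$, both cases also satisfy
$$\frac{\log|\mathcal N|}{J^\circ}\le\Gamma_rh+Ch_0.\tag{17}$$

*Step 3: the information bound.* Condition throughout this step on $(\Omega_1,Y_{\Omega_1},\Omega_2)$. Then $X^\circ$ and $\mathcal N$ are fixed. The measurements in $\Omega_2$ are independent given $X$, and conditioning reduces entropy. The chain rule gives
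$$\sum_{\mathbf i\in\Omega_2}\mathrm{MI}(X_{\mathbf i};Y_{\mathbf i}\mid Y_{\Omega_2\setminus\{\mathbf i\}})\le\mathrm{MI}(X;Y_{\Omega_2}).$$
The right side is at most the mean relative entropy of the law of $Y_{\Omega_2}$ given $X$ from any fixed law. Choosing the uniform mixture over $\mathcal N$ bounds it by
$$\log|\mathcal N|+C\,\mathbb E\sum_{\mathbf i\in\Omega_2}(X_{\mathbf i}-X'_{\mathbf i})^2.$$
Apply Lemma 11 to the law of $X_{\mathbf i}$ given $Y_{\Omega_2\setminus\{\mathbf i\}}$, with $x_0=X^\circ_{\mathbf i}$. Using (17),
$$\mathbb E\sum_{\mathbf i\in\Omega_2}v_{\mathbf i}\le2\Gamma_rh+Ch_0+C\,\mathbb E\sum_{\mathbf i\in\Omega_2}\big[(X_{\mathbf i}-X'_{\mathbf i})^2+|X_{\mathbf i}-X^\circ_{\mathbf i}|^3\big].$$

*Step 4: averaging.* The terms in brackets are bounded, and they depend only on $(X,\Omega_1,Y_{\Omega_1})$. Given these variables, each index lies in $\Omega_2$ with probability at most $m/N$. Remove the conditioning and use (15), (16) and Lemma 10:
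$$\begin{aligned}(1-\nu)mR_\pi&\le2\Gamma_rh+Ch_0+Cm(\delta^2\epsilon^2+\xi^3+N^{-2})\\&\le\Gamma_r(n-1)K\log(2+\Lambda)+\frac C\nu\big(h_0+\delta^2d\log K\big).\end{aligned}$$
The bound is uniform in the prior, so it holds for $R$. The hypotheses give $h_0=o(d\log K)$, and $d\le C\Gamma_r(n-1)K$. Divide by $\Gamma_r(n-1)K\log K$. Letting $K\to\infty$, then $\delta\to0$, and then $\nu\to0$ proves (5). ∎
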